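# Additional Sampling Tunes Stochastic Descent Methods at an Additive Cost for Finite and Infinite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much additional sampling is needed to choose the sample size, the step length or any other hyperparameter of a stochastic method during a single run. The goal is an $\varepsilon$-stationary point of a possibly nonconvex function that is bounded below. The function is a finite sum, or an expectation whose gradient noise is controlled uniformly in the point.

We let $K$ arbitrary methods take turns on a common iterate. An independent sample decides which moves are kept and which method moves next. Suppose that one unknown method gives sufficient decrease on short runs, at a rate that would require $T_*$ evaluations in total. Then the $K$ methods together need $O(T_*)$ evaluations. The constant is independent of $K$ and can be brought close to one if that method rarely fails. For noise of variance $\sigma^2\ge\varepsilon^2$, the additional sampling costs $O(K\sigma^2/\varepsilon^2)$ evaluations up to logarithms. We prove that $\Omega(K\sigma^2/\varepsilon^2)$ are necessary when the methods are black boxes and the smoothness constant is unrestricted.

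We apply this to the choice of the sample size for Barzilai-Borwein cycles of bounded length. We also obtain an algorithm whose only input is its budget. Under a mild scale condition and up to an additive term, it attains the complexities of optimally tuned SGD and SPIDER under their respective smoothness assumptions, with no logarithmic factor in the leading term.

**Keywords:** additional sampling, sample size selection, Barzilai-Borwein rules, parameter-free methods, worst-case complexity

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[F(x,\xi)], \tag{1}$$

where $F(\cdot,\xi)$ is continuously differentiable and possibly nonconvex. As in [1], we call (1) an infinite sum. It is a finite sum when $\xi$ is uniform on $N$ values. We look for a point with $\|\nabla f(x)\|\le\varepsilon$.

Krklec Jerinkić, Ruggiero and Trombini [1] proposed the LSNM-BB method, which performs cycles of Barzilai-Borwein (BB) steps [4] on one mini-batch. Following [2, 3], each trial point $\bar x_k$ is checked on an independent *additional sample* $\mathcal D_k$ through the condition

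$$f_{\mathcal D_k}(\bar x_k)\le f_{\mathcal D_k}(x_k)-c_{min}\|\nabla f_{\mathcal D_k}(x_k)\|^2+C_{max}\zeta_k . \tag{2}$$

A failure rejects the point and enlarges the mini-batch. The aim is to spare the user the trial and error that other stochastic methods require.

The experiments in [1] support this aim, but the theory does not quantify it. For infinite sums, $|\mathcal D_k|$ is increased at every failure and the iterates are assumed bounded. The complexity estimates concern strongly convex problems and count iterations. Two questions remain. How close can additional sampling come to the best choice of hyperparameters? How large must the additional sample be?

We answer both for a new scheme, the Additional Sampling Portfolio (ASP). It replaces (2) by a test applied to whole blocks of steps, and it treats each choice of hyperparameters as a separate method. Our results concern this scheme, not LSNM-BB as published. Write $\Delta=f(x_0)-\inf f$.

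- **The cost of tuning is additive** (Theorem 1, Corollary 1). Suppose that one of $K$ methods satisfies a sufficient decrease condition with failure probability $\alpha^2\le1/4$, and would need $W$ calls at its guaranteed rate. With accurate enough additional samples, ASP succeeds with probability $1-\delta$ after $(1-\alpha)^{-5}W+O(\alpha^{-1}K\log(2/\delta))$ calls. Nothing is assumed about the other methods. The theorem also allows the best method to change as $f$ decreases.
- **Spectral cycles** (Theorem 2). For smooth terms, bounded variance and cycles of bounded length, ASP chooses the sample size so that $O(\varepsilon^{-4})$ evaluations suffice, for any safeguarded BB rule. Bounded iterates are not assumed.
- **Tuned complexity without tuning** (Theorem 3). Under a mild scale condition, one algorithm has leading term $L\Delta\sigma^2/\varepsilon^4$ for $L$-smooth $f$ and variance $\sigma^2\ge\varepsilon^2$. Under mean-squared smoothness its leading term is $L\Delta\sigma/\varepsilon^3$, or $\sqrt N L\Delta/\varepsilon^2$ for finite sums. The constants are absolute. Heavy tails of unknown index are also covered.
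- **The size of the additional sample** (Corollary 1, Theorem 4). In the black-box setting, with one good method and no restriction on $L$, the number of additional evaluations needed is $K\sigma^2/\varepsilon^2$ up to logarithms.

Sample sizes are usually controlled through variance estimates or accuracy conditions imposed at every iteration [5, 6, 7], and the analysis is tied to a particular step. The closest results to ours are those of Attia and Koren [8] and Khaled and Jin [9]. They match tuned SGD on nonconvex problems by running a grid of configurations separately and validating the outputs. The size of the grid then multiplies the leading term.

Adaptive step lengths [10, 11, 12] give the right power of $\varepsilon$, but without knowledge of $L$ and $\Delta$ their bounds do not have the tuned dependence on these constants. Jiang et al. [13] adapt to several regimes by running three methods side by side and validating. For an unknown tail index, the parameter-free bounds in [14, 15] have a worse exponent than the tuned ones. To our knowledge, an additive bound for arbitrary stochastic methods is new.

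Several ingredients are borrowed. Configurations share iterates in population based training [18] and in selection hyper-heuristics. For the latter, optimality up to lower-order terms is known on a discrete benchmark with exact function values [19]. Our selection rule is a quantile version of Minoux's lazy greedy rule [20]. We also use medians of means [21] and a final selection by estimated gradient norms [22].

Section 2 describes ASP and Section 3 analyses it. Section 4 contains the two applications, Section 5 the lower bound, and Section 6 the conclusions.

**Notation.** $\|\cdot\|$ is the Euclidean norm. For a sample $\mathcal D$, $f_{\mathcal D}$ is the average of $F(\cdot,\xi)$ over $\xi\in\mathcal D$. A sample of size $n$ consists of $n$ fresh i.i.d. draws, except that for a finite sum with $n\ge N$ it is the whole dataset. An *evaluation* is the computation of the value or the gradient of one $F(\cdot,\xi)$ at one point.

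## 2 The ASP method

The following assumption is in force throughout.

**Assumption 1.** *The functions $F(\cdot,\xi)$ and $f$ are continuously differentiable, $\mathbb E[\nabla F(x,\xi)]=\nabla f(x)$ for all $x$, and $\Delta<\infty$.*

We measure the noise by

$$e_n:=\sup_{x}\ \mathbb E\|\nabla f_{\mathcal D}(x)-\nabla f(x)\|\in[0,\infty],$$

where $\mathcal D$ is a sample of size $n$. The sequence $e_n$ is non-increasing, because a mean of $n+1$ terms is the average of its leave-one-out means. For a finite sum, $e_N=0$. If

$$\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2\quad\text{for all }x, \tag{3}$$

then $e_n\le\sigma/\sqrt n$. If only the $p$-th central moment is bounded by $\sigma^p$, with $1<p\le2$, symmetrization gives $e_n\le2\sigma n^{-(p-1)/p}$.

A *method* is any randomized procedure that receives a point $x$, performs at most $B$ evaluations, and returns a *trial point* $y$ and a *candidate* $z$. Typically $y$ is the last iterate of a short run and $z$ is a random iterate of that run. A method may use the whole history of the computation.

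ASP works in rounds. Each call of a method earns a non-negative score. If a method has earned $n\ge1$ scores in the current round, its *index* is the $\lceil(1-\alpha)n\rceil$-th largest of them. If it has earned none, its index is $+\infty$. Thus

$$\text{index}\ge\theta\iff\text{at least }(1-\alpha)n\text{ of its }n\text{ scores are}\ \ge\theta. \tag{4}$$

**Algorithm 1 (ASP).** The inputs are $x_0$, methods $\mathcal A_1,\dots,\mathcal A_K$, numbers $\alpha\in\{1/2,1/3,\dots\}$ and $\kappa\in(0,1]$, and positive integers $R$, $D$, $Q$ with $Q$ odd. Set $P=K/\alpha$ and $M=RP$.

For $k=0,\dots,M-1$:

1. If $P$ divides $k$, start a new round by erasing all scores.
2. Call a method of largest index at $x_k$, obtaining $(y_k,z_k)$.
3. Draw independent additional samples $\mathcal D^1,\dots,\mathcal D^Q$ of size $D$ and compute
$$\hat d_k=\operatorname{median}_j\big(f_{\mathcal D^j}(x_k)-f_{\mathcal D^j}(y_k)\big),\qquad \hat G_k=\operatorname{median}_j\|\nabla f_{\mathcal D^j}(z_k)\|.$$
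4. If
$$\hat d_k\ \ge\ \tfrac{\kappa}{2}\,\hat G_k\,\|y_k-x_k\|, \tag{5}$$
set $x_{k+1}=y_k$ and $s_k=\hat d_k$. Otherwise set $x_{k+1}=x_k$ and $s_k=0$. Give the score $s_k$ to the method just called.

The output $\hat x$ is a candidate $z_k$ with the smallest $\hat G_k$.

**Remark 1.** The margin in (5), unlike the one in (2), is proportional to the length of the move. So is the error in $\hat d_k$. Hence (5) is reliable for moves of any length, as long as $\|\nabla f(z_k)\|$ is well above the noise level. When it is not, $z_k$ is already a good output. For this reason the test involves neither $\varepsilon$ nor $\sigma$.

We now state what is required of a good method.

**Definition 1.** Let $\varepsilon,\tau>0$. A method is *$(\varepsilon,\tau)$-effective at $x$* if, conditionally on any history, a call at $x$ satisfies

$$\|\nabla f(z)\|\le\varepsilon\qquad\text{or}\qquad f(x)-f(y)\ge\max\{\tau,\ \kappa\|\nabla f(z)\|\,\|y-x\|\} \tag{6}$$

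with probability at least $1-\alpha^2$.

**Assumption 2.** *The interval $[\inf f,f(x_0)]$ is partitioned into intervals $H_1,\dots,H_S$ of lengths $\Delta_1,\dots,\Delta_S$. For each $s$, some method $\mathcal A_{i_s}$ is $(\varepsilon,\tau_s)$-effective at every $x$ with $f(x)\in H_s$.*

The algorithm knows none of these objects. Our benchmark is

$$W:=\sum_{s=1}^S\frac{\Delta_s}{\tau_s}.$$

Up to rounding, this is the number of calls that a user who always knew the right method would need to exhaust the gap $\Delta$ at the guaranteed rates.

## 3 Convergence analysis of the ASP method

In this section we fix $\delta\in(0,1)$ and suppose that

$$e_D\le\frac{\alpha\kappa\varepsilon}{32},\qquad Q\ge8\ln\frac{4M}{\delta}. \tag{7}$$

Write $d_k=f(x_k)-f(y_k)$, $G_k=\|\nabla f(z_k)\|$ and $r_k=\|y_k-x_k\|$. We call iteration $k$ *accurate* if

$$|\hat d_k-d_k|\le4e_Dr_k\qquad\text{and}\qquad|\hat G_k-G_k|\le4e_D.$$

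We call it *regular* if it is accurate and $G_k>\varepsilon$. Three lemmas precede the main result.

**Lemma 1.** *With probability at least $1-\delta/2$, all $M$ iterations are accurate.*

*Proof.* Condition on everything up to the end of step 2 of iteration $k$. Then

$$f_{\mathcal D^j}(x_k)-f_{\mathcal D^j}(y_k)-d_k=\int_0^1\big\langle(\nabla f_{\mathcal D^j}-\nabla f)(y_k+t(x_k-y_k)),\,x_k-y_k\big\rangle\,dt,$$

so the expected absolute value of the left side is at most $e_Dr_k$. Likewise, $\mathbb E\big|\|\nabla f_{\mathcal D^j}(z_k)\|-G_k\big|\le e_D$.

By Markov's inequality, each of these errors exceeds four times its bound with probability at most $1/4$. A median is inaccurate only if this happens for at least half of the $Q$ independent samples. By Hoeffding's inequality, that has probability at most $e^{-Q/8}$. There are $2M$ medians, and $2Me^{-Q/8}\le\delta/2$. □

The next lemma shows that scores reflect true progress, whichever method earned them.

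**Lemma 2.** *Let iteration $k$ be regular. Then:*

*(i) $f(x_k)-f(x_{k+1})\ge(1-\alpha/2)s_k\ge0$;*

*(ii) if the call satisfies (6), then $s_k\ge(1-\alpha/2)\tau$.*

*Proof.* By (7), $4e_D\le\alpha\kappa G_k/8\le G_k/16$. Therefore

$$\tfrac{15}{16}G_k\le\hat G_k\le\tfrac{17}{16}G_k,\qquad|\hat d_k-d_k|\le\tfrac\alpha8\,\kappa G_kr_k .$$

(i) The claim is trivial if the move is rejected. If it is accepted, then $\hat d_k\ge\frac{15}{32}\kappa G_kr_k$. Hence $|\hat d_k-d_k|\le\frac{4\alpha}{15}\hat d_k$, and so $d_k\ge(1-\alpha/2)\hat d_k$.

(ii) Since $G_k>\varepsilon$, (6) gives $d_k\ge\max\{\tau,\kappa G_kr_k\}$. Consequently

$$\hat d_k\ge(1-\alpha/8)d_k\ge\tfrac{15}{16}\kappa G_kr_k\ge\tfrac\kappa2\hat G_kr_k .$$

The move is accepted, and its score is at least $(1-\alpha/8)\tau$. □

Call a round *complete* if all iterations from the start of the algorithm to the end of that round are regular. By Lemma 2, $f(x_k)$ is non-increasing up to the end of a complete round. A complete round is

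- *crossing* if the values of $f$ at its start and end lie in different intervals $H_s$;
- *productive* if both lie in the same $H_s$ and differ by at least $(1-\alpha)^3P\tau_s$;
- *wasted* otherwise.

The following lemma is the reason why $K$ does not multiply the cost. It shows that a round usually gains almost as much as $P$ calls of the best method, even if that method is hardly ever called.

**Lemma 3.** *Suppose that Assumption 2 holds. Conditionally on the history at its start, a round is wasted with probability at most $\alpha$.*

*Proof.* We may assume that all earlier iterations were regular. Then the round starts at a value of $f$ in some $H_s$. Say that a call of $\mathcal A_{i_s}$ in this round *fails* if it is made at a point $x$ with $f(x)\in H_s$ and violates (6) with $\tau=\tau_s$.

Each call fails with conditional probability at most $\alpha^2$. Count calls that are never made as not failing. The failure indicators can then be coupled so as to lie termwise below i.i.d. Bernoulli variables of mean $\alpha^2$. The running averages of these variables form a reversed martingale. By Doob's maximal inequality, their supremum exceeds $\alpha$ with probability at most $\alpha$. Hence the event

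$$E=\{\text{for every } n,\text{ at most }\alpha n\text{ of the first } n\text{ calls of }\mathcal A_{i_s}\text{ in the round fail}\}$$

has probability at least $1-\alpha$. It remains to show that, on $E$, a complete round that is not crossing is productive.

By monotonicity, $f(x_k)\in H_s$ throughout such a round. Put $\theta=(1-\alpha/2)\tau_s$. By Lemma 2(ii), every call of $\mathcal A_{i_s}$ that does not fail scores at least $\theta$. By (4) and $E$, the index of $\mathcal A_{i_s}$ is at least $\theta$ during the whole round. Therefore every method has index at least $\theta$ at each moment when it is called.

Suppose that $\mathcal A_i$ is called $n_i\ge1$ times in the round. Applying (4) just before its last call shows that at least $(1-\alpha)(n_i-1)$ of its scores are at least $\theta$. Summing over $i$, the round contains at least

$$(1-\alpha)(P-K)=(1-\alpha)^2P$$

such scores. By Lemma 2(i), each comes with a true decrease of at least $(1-\alpha/2)^2\tau_s\ge(1-\alpha)\tau_s$, and no iteration increases $f$. The round is productive. □

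**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (7) hold, and that*

$$M\ \ge\ \frac{W}{(1-\alpha)^5}+\frac{4K}{\alpha}\Big(S+\log_2\frac2\delta\Big). \tag{8}$$

*Then the output of ASP satisfies $\|\nabla f(\hat x)\|\le(1+\alpha/4)\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $X$ be the number of wasted rounds. Lemma 3 gives $\mathbb E[2^X]\le(1+\alpha)^R$. By Markov's inequality,

$$\mathbb P\big(X\ge R\log_2(1+\alpha)+\log_2(2/\delta)\big)\le\delta/2. \tag{9}$$

Suppose that all $M$ iterations are regular, so that all rounds are complete. By monotonicity, at most $S-1$ rounds are crossing. At most $\Delta_s/((1-\alpha)^3P\tau_s)$ rounds are productive within $H_s$. Thus

$$X\ge R-S-\frac{W}{(1-\alpha)^3P}.$$

Multiplying (8) by $(1-\alpha)^2/P$ and using $4(1-\alpha)^2\ge1$, we get

$$(1-\alpha)^2R\ge\frac{W}{(1-\alpha)^3P}+S+\log_2\frac2\delta .$$

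Hence $X\ge(2\alpha-\alpha^2)R+\log_2(2/\delta)$. For $\alpha\le1/2$ we have $2\alpha-\alpha^2\ge\frac32\alpha\ge\log_2(1+\alpha)$. By (9), the probability that all iterations are regular is at most $\delta/2$.

Together with Lemma 1, this shows that with probability at least $1-\delta$ all iterations are accurate and some $G_k$ is at most $\varepsilon$. By the choice of $\hat x$,

$$\|\nabla f(\hat x)\|\le\min_kG_k+8e_D\le(1+\alpha/4)\varepsilon.\qquad\square$$

When one method is effective everywhere, the number of tests can be fixed in advance, however long the run is.

**Corollary 1.** *Suppose that Assumption 1 and condition (7) hold, and let $R=4\alpha^{-1}\lceil\log_2(4/\delta)\rceil$. Suppose that one of the methods, with budget $B$ per call, is $(\varepsilon,\tau)$-effective on $\{f\le f(x_0)\}$. Put $T_*=B\Delta/\tau$. The conclusion of Theorem 1 holds whenever the total budget of the $K$ methods satisfies*

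$$MB\ge(1-\alpha)^{-6}\,T_* .$$

*Under (3), for fixed $\alpha$ and $\kappa$, condition (7) can be met with a total of*

$$O\Big(K\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\log\frac2\delta\,\log\frac{2K}\delta\Big)$$

*additional evaluations.*

*Proof.* Here $S=1$ and $W=T_*/B$. The second term of (8) is at most $\alpha M$ by the choice of $R$, and the first is at most $(1-\alpha)M$ by hypothesis. For the last claim, take $D=1+\lfloor(32\sigma/(\alpha\kappa\varepsilon))^2\rfloor$ and the smallest admissible $Q$. Step 3 uses $3MQD$ evaluations in all. □

## 4 The ASP method for finite and infinite sums and its complexity analysis

We now fix the parameters in terms of a total budget $T\ge64$. Put $\lambda=\lceil\log_2T\rceil$. For any list of $K\le10\lambda^3$ methods, the *default setting* is

$$\alpha=\tfrac12,\qquad R=8(\lambda+2),\qquad B=\Big\lfloor\frac{T}{2M}\Big\rfloor,\qquad D=\Big\lfloor\frac{B}{3Q}\Big\rfloor,$$

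where $Q$ is the smallest odd integer that is at least $8\ln(4MT)$. This is the setting of Corollary 1 with $\delta=1/T$, and ASP uses at most $2MB\le T$ evaluations.

We have $M=O(\lambda^4)$ and $Q=O(\lambda)$. So there is an absolute constant $C_0$ such that $T\ge C_0\lambda^5$ implies

$$MB\ge T/4,\qquad B/3\ge D\ge T/(C_0\lambda^5). \tag{10}$$

Apply Corollary 1 with $\varepsilon/2$ in place of $\varepsilon$. For such $T$, we obtain $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1-1/T$, provided that some method is $(\varepsilon/2,\tau)$-effective everywhere and

$$e_D\le\kappa\varepsilon/128,\qquad T\ge256\,B\Delta/\tau. \tag{11}$$

### 4.1 Choosing the sample size of spectral cycles

Fix an integer $m\ge1$, numbers $\eta,\beta\in(0,1)$, and safeguards $0<\gamma_{min}\le\gamma_{max}$. A *cycle* from $u_0$ draws a sample $\mathcal N$ of size $n$ and performs the steps

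$$u_{t+1}=u_t-a_tp_t,\qquad p_t=\nabla f_{\mathcal N}(u_t),\qquad t=0,\dots,m-1 .$$

A tentative step $\gamma_t\in[\gamma_{min},\gamma_{max}]$ is chosen by any rule, for instance one of the BB rules in [1]. The step $a_t$ is the first of $\gamma_t,\beta\gamma_t,\beta^2\gamma_t,\dots$ that satisfies the non-monotone condition

$$f_{\mathcal N}(u_{t+1})\le f_{\mathcal N}(u_0)-\eta\sum_{i\le t}a_i\|p_i\|^2. \tag{12}$$

The method $\mathcal S(n)$ performs $J=\lfloor B/(mn)\rfloor$ consecutive cycles. It returns the last point as $y$, and the starting point of a uniformly chosen cycle as $z$. If $J=0$, it returns $y=z=x$.

**Assumption 3.** *Condition (3) holds and every $\nabla F(\cdot,\xi)$ is $L$-Lipschitz continuous.*

**Remark 2.** Under Assumption 3, induction on $t$ shows that (12) holds whenever $a_t\le2(1-\eta)/L$. So $a_t\ge a_{min}:=\min\{\gamma_{min},2\beta(1-\eta)/L\}$, and the number of backtracking steps is bounded. For $\mathcal S(n)$ we let $B$ count gradient evaluations only. The function values in (12) multiply the cost by a bounded factor.

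In this subsection, constants may depend on $L,m,\eta,\beta,\gamma_{min},\gamma_{max}$ and on nothing else.

**Lemma 4.** *Suppose that Assumptions 1 and 3 hold and that $\alpha=1/2$. There are constants $c_1,C_3>0$ with the following property. If $n\ge C_3\sigma^2/\varepsilon^2$, $J\ge1$ and $\kappa\le c_1/2$, then $\mathcal S(n)$ is $(\varepsilon,c_1J\varepsilon^2/16)$-effective everywhere.*

*Proof.* We first study one cycle, conditionally on its past. Let $G=\|\nabla f(u_0)\|$, and let $\ell=\sum_ta_t\|p_t\|$ be the length of the polygonal path of the cycle. By Cauchy-Schwarz, $\ell^2\le m\gamma_{max}\sum_ta_t\|p_t\|^2$. So (12) gives

$$f_{\mathcal N}(u_0)-f_{\mathcal N}(u_m)\ge c(\ell^2+\|p_0\|^2),\qquad c:=\frac\eta2\min\Big\{\frac1{m\gamma_{max}},a_{min}\Big\}. \tag{13}$$

The path depends on $\mathcal N$, so we compare it with finitely many paths that do not. Put $\rho=1+L\gamma_{max}$ and $\nu=\lceil4\rho^{2m}/c\rceil$. For $b\in\{0,\gamma_{max}/\nu,\dots,\gamma_{max}\}^m$, define

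$$v_0=u_0,\qquad v_{t+1}=v_t-b_t\nabla f(v_t).$$

Then $\|\nabla f(v_t)\|\le\rho^mG$. Since zero steps are allowed, these paths contain at most $C_2:=(\nu+1)^m$ points in all, including $u_0$. Let $Z$ be the maximum of $\|\nabla f_{\mathcal N}-\nabla f\|$ over these points. Then $\mathbb E Z^2\le C_2\sigma^2/n$.

Choose $b$ with $|a_t-b_t|\le\gamma_{max}/\nu$ for all $t$. Then

$$\|u_{t+1}-v_{t+1}\|\le\rho\|u_t-v_t\|+\gamma_{max}(Z+\rho^mG/\nu),$$

and hence $L\|u_t-v_t\|\le(\rho^m-1)(Z+\rho^mG/\nu)$. It follows that

$$\|\nabla f_{\mathcal N}(u_t)-\nabla f(u_t)\|\le Z+2L\|u_t-v_t\|\le\omega:=2\rho^mZ+cG/2 .$$

The same argument with a shortened last step gives this bound at every point of the path. Integrating along the path, the decrease of $f$ differs from that of $f_{\mathcal N}$ by at most

$$\omega\ell\le\frac{c\ell^2}{2}+\frac{\omega^2}{2c}\le\frac{c\ell^2}2+\frac{4\rho^{2m}Z^2}{c}+\frac{cG^2}4 .$$

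Combining this with (13) and $\|p_0\|^2\ge G^2/2-Z^2$, we obtain

$$f(u_0)-f(u_m)\ge c_1(G^2+\ell^2)-C_1Z^2,\qquad c_1=\frac c4,\quad C_1=c+\frac{4\rho^{2m}}c. \tag{14}$$

Now attach an index $j$ to each of the $J$ cycles. By two applications of Markov's inequality, with probability at least $3/4$,

$$\sum_jZ_j^2\le\frac{8JC_2\sigma^2}{n}\qquad\text{and}\qquad\|\nabla f(z)\|^2\le\frac8J\sum_jG_j^2 .$$

Take $C_3=128C_1C_2/c_1$, and suppose that this event occurs and $\|\nabla f(z)\|>\varepsilon$. Then $C_1\sum_jZ_j^2\le c_1J\varepsilon^2/16\le\frac{c_1}2\sum_jG_j^2$. Summing (14) and using $\sum_j\ell_j^2\ge\|y-x\|^2/J$ gives

$$f(x)-f(y)\ge c_1\Big(\frac{J\|\nabla f(z)\|^2}{16}+\frac{\|y-x\|^2}J\Big).$$

The right side is at least $c_1J\varepsilon^2/16$, and it is at least $\frac{c_1}2\|\nabla f(z)\|\|y-x\|$. This is (6). □

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold. Run ASP in the default setting with $\kappa=1/\lambda$, on a list that contains $\mathcal S(n)$ for $n=1,2,4,\dots,2^\lambda$. There is a constant $C=C(L,m,\eta,\beta,\gamma_{min},\gamma_{max})$ such that*

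$$T\ge C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big(\frac\Delta{\varepsilon^2}+\lambda^7\Big)$$

*implies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1-1/T$.*

*Proof.* Let $n$ be the smallest power of two that is at least $\max\{1,4C_3\sigma^2/\varepsilon^2\}$. For $C$ large enough, the hypothesis and (10) give

$$1/\lambda\le c_1/2,\qquad mn\le B\le2^\lambda,\qquad D\ge(128\lambda\sigma/\varepsilon)^2.$$

The last inequality gives the first condition in (11). Also $J\ge B/(2mn)$. By Lemma 4, $\mathcal S(n)$ is $(\varepsilon/2,\tau)$-effective with $\tau=c_1B\varepsilon^2/(128mn)$. So $B\Delta/\tau=128mn\Delta/(c_1\varepsilon^2)$, and the second condition in (11) holds for large $C$. □

**Remark 3.** The proof needs only $D\ge\max\{1,(128\lambda\sigma/\varepsilon)^2\}$. With the smallest such $D$, the whole run uses $O((1+\sigma^2/\varepsilon^2)\lambda^7)$ additional evaluations. Up to logarithms, this is the cost of estimating a single gradient to accuracy $\varepsilon$.

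### 4.2 Tuned complexity without tuning

Let $n\ge1$, $q\in\{1,n\}$ and $h>0$. The method $\mathcal G(n,q,h)$ starts from $u_0=x$ and performs $J=\lfloor B/(3n)\rfloor$ epochs of $q$ steps

$$u_{t+1}=u_t-h\,v_t/\|v_t\|,$$

with $u_{t+1}=u_t$ if $v_t=0$. At the first step of an epoch, $v_t$ is the average gradient over a sample of size $n$. At the other steps,

$$v_t=v_{t-1}+\nabla F(u_t,\xi_t)-\nabla F(u_{t-1},\xi_t)$$

with a fresh $\xi_t$. An epoch costs at most $3n$ evaluations. The method returns $y=u_{Jq}$ and a uniformly chosen $z\in\{u_0,\dots,u_{Jq-1}\}$. If $J=0$, it returns $y=z=x$.

For $q=1$ this is normalized mini-batch SGD, and for $q=n$ it is a form of SPIDER [17]. We consider two corresponding cases:

- **(a)** $\nabla f$ is $L$-Lipschitz continuous, and we take $q=1$;
- **(b)** $\mathbb E\|\nabla F(x,\xi)-\nabla F(x',\xi)\|^2\le L^2\|x-x'\|^2$ for all $x,x'$, and we take $q=n$.

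The next lemma puts the standard analysis of these methods [17, 23] in the form of Definition 1.

**Lemma 5.** *Suppose that Assumption 1 holds, $\alpha=1/2$ and $\kappa\le1/16$. In case (a) or (b), let $J\ge1$, $e_n\le\varepsilon/512$ and $h\le\varepsilon/(768L\sqrt q)$. Then $\mathcal G(n,q,h)$ is $(\varepsilon,Jqh\varepsilon/16)$-effective everywhere.*

*Proof.* In both cases $\nabla f$ is $L$-Lipschitz continuous. Put $w_t=\|v_t-\nabla f(u_t)\|$. For $v_t\neq0$ we have $\langle\nabla f(u_t),v_t/\|v_t\|\rangle\ge\|\nabla f(u_t)\|-2w_t$. Hence

$$f(u_t)-f(u_{t+1})\ge h\big(\|\nabla f(u_t)\|-2w_t-Lh/2\big).$$

This also holds if $v_t=0$, since the right side is then negative.

The vector $v_t-\nabla f(u_t)$ is the error at the start of the epoch plus at most $q-1$ martingale increments. Each increment has second moment at most $L^2h^2$. Thus $\mathbb Ew_t\le e_n+Lh\sqrt{q-1}$.

Let $\bar G$ and $\bar w$ be the averages over $t$ of $\|\nabla f(u_t)\|$ and $2w_t+Lh/2$, and let $\Lambda=Jqh$. Then

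$$f(x)-f(y)\ge\Lambda(\bar G-\bar w),\qquad\|y-x\|\le\Lambda,\qquad\mathbb E\bar w\le2e_n+3Lh\sqrt q\le\frac\varepsilon{128}.$$

By Markov's inequality, with probability at least $3/4$ both $\bar w\le\varepsilon/16$ and $\|\nabla f(z)\|\le8\bar G$ hold. If moreover $\|\nabla f(z)\|>\varepsilon$, then $f(x)-f(y)\ge\Lambda\|\nabla f(z)\|/16$. This gives (6). □

Let $\mathcal L_T$ be the list of the methods $\mathcal G(n,q,h)$ with $n\in\{1,2,4,\dots,2^\lambda\}$, $q\in\{1,n\}$, and $h=2^j$ for integers $|j|\le\lambda^2$. It has at most $5\lambda^3$ members and depends only on $T$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds and that $n_*:=\min\{n:e_n\le\varepsilon/2048\}$ is finite. Run ASP in the default setting with $\kappa=1/16$, on any list of at most $10\lambda^3$ methods that contains $\mathcal L_T$. Suppose that $|\log_2(L/\varepsilon)|\le\lambda^2/2$ and that*

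$$T\ge C\Big(n_*\frac{L\Delta}{\varepsilon^2}+n_*\lambda^5\Big)\ \text{ in case (a)},\qquad T\ge C\Big(\sqrt{n_*}\,\frac{L\Delta}{\varepsilon^2}+n_*\lambda^5\Big)\ \text{ in case (b)}.$$

*Then $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $1-1/T$, and at most $T$ evaluations are used.*

*Proof.* Let $n$ be the power of two in $[n_*,2n_*)$. For large $C$, (10) gives $B/3\ge D\ge n$. So $n\le2^\lambda$, $J\ge B/(6n)$, and $e_D\le\varepsilon/2048=\kappa\varepsilon/128$.

Let $h$ be the largest integer power of two not exceeding $\varepsilon/(1536L\sqrt q)$. Since $\lambda\ge6$,

$$|\log_2h|\le\lambda^2/2+\lambda/2+12\le\lambda^2,$$

so $\mathcal G(n,q,h)\in\mathcal L_T$. By Lemma 5, it is $(\varepsilon/2,\tau)$-effective with

$$\tau=\frac{Jqh\varepsilon}{32}\ge\frac{B\sqrt q\,\varepsilon^2}{6\cdot10^5\,nL}.$$

Thus $B\Delta/\tau\le6\cdot10^5\,(n/\sqrt q)\,L\Delta/\varepsilon^2$. The ratio $n/\sqrt q$ equals $n$ in case (a) and $\sqrt n$ in case (b). Hence (11) holds for large $C$. □

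Inserting the bounds on $e_n$ from Section 2 gives the following leading terms, where $\varepsilon\le\sigma$ in the first three rows.

| Noise | Case | Leading term |
|---|---|---|
| variance $\sigma^2$ | (a) | $L\Delta\sigma^2/\varepsilon^4$ |
| variance $\sigma^2$ | (b) | $L\Delta\sigma/\varepsilon^3$ |
| $p$-th moment $\sigma^p$ | (a) | $(L\Delta/\varepsilon^2)(\sigma/\varepsilon)^{p/(p-1)}$ |
| finite sum | (b) | $\sqrt N\,L\Delta/\varepsilon^2$ |

The constants are absolute, except for a dependence on $p$ in the third row. These are the orders of the known lower bounds for stochastic gradient oracles [15, 16, 17], which hold even when the constants of the problem are known.

In each row, for a fixed problem with $\Delta>0$ and $\varepsilon\to0$, the scale condition holds automatically and the term $n_*\lambda^5$ is of lower order. The algorithm is not told $L$, $\Delta$, $\sigma$, $p$, $\varepsilon$, or which case applies. Up to $5\lambda^3$ arbitrary heuristics may be added to the list without changing the bound.

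## 5 A lower bound on the size of the additional sample

We now show that the term $K\sigma^2/\varepsilon^2$ in Corollary 1 cannot be avoided. A *selection procedure* is any randomized algorithm that may call $K$ given methods free of charge and makes at most $V$ queries of its own. A query returns $F(x,\xi)$ and $\nabla F(x,\xi)$ at a chosen point, for either a new or a previously used draw $\xi$. The procedure may know $\sigma$ and $\varepsilon$, and it may output any point.

**Theorem 4.** *Let $K\ge8$ and $V\le K\sigma^2/(32\varepsilon^2)$. For every selection procedure there are a problem on $\mathbb R$ satisfying Assumption 1 and (3), and $K$ methods, with the following properties. One of the methods is $(\varepsilon,\tau)$-effective everywhere, for all $\tau$, $\kappa$ and $\alpha$. Nevertheless, the output of the procedure satisfies $|f'(\hat x)|\le\varepsilon$ with probability at most $1/2$.*

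*Proof.* We first build a function whose stationary points cannot be found with $V$ queries, by the classical nested interval argument [21].

Put $J=24(V+1)$ and $I_0=[0,1]$. For $j<J$, let $I_{j+1}$ be the second or the fourth closed fifth of $I_j$, according to an independent fair bit. Let $\tilde\psi$ be the continuous function that equals $2\varepsilon5^{-j}$ at both endpoints of $I_j$ for $0\le j\le J$, is linear between consecutive endpoints, and has slopes $-2\varepsilon$ on $(-\infty,0]$ and $2\varepsilon$ on $[1,\infty)$. Its slope is at most $-2\varepsilon$ to the left of $I_J$ and at least $2\varepsilon$ to the right.

Let $\psi$ be the convolution of $\tilde\psi$ with a smooth probability density supported in $[-5^{-J-1},5^{-J-1}]$. Then $|\psi'|\ge2\varepsilon$ outside $I_{J-1}$, and $\psi'=-2\varepsilon$ on $(-\infty,-1]$. If $j<J$ and $x\notin I_j$, then $\psi(x)$ and $\psi'(x)$ depend only on the first $j+1$ bits.

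Next we plant one more stationary point. Let $\phi$ be smooth, with $0\le\phi'\le1$, $\phi'(0)=1$, and $\phi'=0$ outside $(-1,1)$. For $\iota\in\{1,\dots,K\}$, let $\mathbf e_\iota$ be the $\iota$-th unit vector of $\mathbb R^K$ and define

$$F(x,\xi)=\psi(x)+\sum_{i=1}^K\xi^i\phi(x+2i),\qquad\xi\sim\mathcal N(2\varepsilon\,\mathbf e_\iota,\ \sigma^2I).$$

The intervals $U_i=(-2i-1,-2i+1)$ are disjoint, so (3) holds. Assumption 1 holds as well. Let method $i$ return $y=x$ and $z=-2i$. Since $f'(-2\iota)=0$, method $\iota$ is always effective. All $\varepsilon$-stationary points lie in $U_\iota\cup I_{J-1}$.

Let $\mathbb P_\iota$ be the joint law of the bits and of the run of the procedure. Let $\mathbb P_0$ be the corresponding law when $\xi$ has mean zero.

*Step 1: the interval $I_{J-1}$ is rarely found under $\mathbb P_0$.* Treat the output as one more query. After a query at $x$, reveal all bits up to number $j+1$, where $j$ is the first index with $x\notin I_j$. Reveal all bits if there is no such $j$. The revealed bits and the draws of $\xi$ determine the answers.

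If $r$ bits are known, the next query lies in $I_{r+i}$ with probability at most $2^{-i}$. So each query reveals at most $3$ new bits in expectation. If $\hat x\in I_{J-1}$, all $J$ bits are revealed. By Markov's inequality,

$$\mathbb P_0(\hat x\in I_{J-1})\le3(V+1)/J=1/8 .$$

*Step 2: $\mathbb P_\iota$ is close to $\mathbb P_0$ on average.* Given the bits, a query reveals two linear functionals of one draw of $\xi$. Orthogonalize each against the earlier functionals of the same draw, and discard it if the result is zero. The run is then equivalent to at most $2V$ observations $\langle a_t,\xi\rangle$, where the $a_t$ are adaptively chosen unit vectors.

Given the past, such an observation is Gaussian with variance $\sigma^2$. Its mean is $0$ under $\mathbb P_0$ and $2\varepsilon a_t^\iota$ under $\mathbb P_\iota$. By the chain rule for the Kullback-Leibler divergence,

$$\frac1K\sum_\iota\mathrm{KL}(\mathbb P_0\|\mathbb P_\iota)=\frac{2\varepsilon^2}{K\sigma^2}\,\mathbb E_0\sum_t\|a_t\|^2\le\frac{4V\varepsilon^2}{K\sigma^2}\le\frac18 .$$

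By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_\iota$ is at most $1/4$.

The two steps and the disjointness of the $U_i$ give

$$\frac1K\sum_\iota\mathbb P_\iota(\hat x\in U_\iota\cup I_{J-1})\le\frac1K+\frac18+\frac14\le\frac12 .$$

So some choice of $\iota$ and of the bits has success probability at most $1/2$. □

**Remark 4.** The derivative of $f$ in this construction has a very large Lipschitz constant. Some such feature is necessary for large $K$. Otherwise the procedure could ignore the given methods and use Theorem 3 instead.

## 6 Conclusions

Additional sampling can replace trial and error at an additive cost. The methods share one iterate, so progress made by any of them counts. A method keeps its turn only while it does about as well as the best one. When a single method is effective throughout, the total amount of additional sampling does not depend on the length of the run, and Theorem 4 shows that it is optimal up to logarithms in the black-box setting.

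The results have limits. For infinite sums, the noise must be controlled uniformly in $x$. The best method must make its progress within one call, which excludes methods whose gain appears only near the end of the whole run. For strongly convex problems, $\sigma^2/\varepsilon^2$ is itself of leading order in $\varepsilon$, so the additive term is not negligible. Our lower bound does not address the number $S$ of changes of the best method. The constants in Section 4 are large, and we have not carried out numerical experiments.
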